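\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Smallest Intersecting Balls with Fewer Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the smallest ball that intersects $n$ compact convex objects in
$\bR^d$. Zheng and Tan find a $(1+\eps)$-approximation with
$O(R^2\log n/\eps^2)$ best responses in a zero-sum game, where $R$ is the
diameter of the input divided by the optimal radius. We give a deterministic
algorithm that uses $O(\min\{R^2/\eps,\,R\sqrt{d/\eps}\})$ best responses,
whatever the number of objects. We also prove that this is optimal up to a
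constant factor, even for randomized algorithms, as long as
$R^2/\eps\le d^{5/3}/\log^{2/3}d$. In particular, a number of best responses
that is nearly linear in $d$ does not always suffice.
\end{abstract}

\section{Introduction}

Let $\Omega_1,\dots,\Omega_n\subset\bR^d$ be nonempty, compact and convex. The
\emph{smallest intersecting ball} (SIB) problem asks for a ball of least radius
$r^*$ that meets all of them. We assume $r^*>0$, write $D$ for the diameter of
$\bigcup_i\Omega_i$, and put $R=D/r^*$. For $0<\eps\le1$, a
\emph{$(1+\eps)$-approximate solution} is a ball of radius at most
$(1+\eps)r^*$ that meets every object.

Zheng and Tan~\cite{ZT25,ZT24} express SIB as a bilinear game. If a best
response of the minimizing player takes time $O(S)$, their algorithm takes time
$O(R^2(S+nd)\log n/\eps^2)$. A best response optimizes one linear function over
each object, and the algorithm has no other access to the input. Thus the
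number of best responses governs the cost when linear optimization is
expensive. It is also the number of oracle rounds when each object is held by
its own processor.

More is known for two objects, where SIB is a distance problem. Frank--Wolfe
methods need $O(R^2/\eps)$ linear optimizations~\cite{GJ09} (see also
\cite{BPW22}), and cutting-plane methods need $\tilde O(d)$~\cite{LSW15}, where
$\tilde O$ hides logarithmic factors. For many objects one can run a
cutting-plane method on the center and obtain each cut from a second
cutting-plane method. This takes $\tilde O(d^2)$ best responses. Halbey, Welzel
and Pokutta~\cite{HWP27} analyze such nested schemes for one set, and save a
logarithm by keeping the oracle's answers when the center moves. Dong et
al.~\cite{DJLPY22} solve decomposable problems with a number of single oracle
calls that is nearly linear in the total dimension of the blocks, here $nd$.
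Their calls are chosen one after another, so they give no bound on the number
of rounds that is independent of $n$.

In this work we show that $O(R\sqrt{d/\eps})$ best responses suffice for any
number of objects (Theorem~\ref{thm:upper}). This beats the Frank--Wolfe rate
$R^2/\eps$ when $R^2/\eps\gg d$; in higher dimensions the algorithm falls back
to that rate. For two objects such a bound would be far from optimal. For
polynomially many objects we prove a matching lower bound
(Theorem~\ref{thm:lower}). Table~\ref{table} summarizes the results. The
improvement is in the coefficient of $S$. Our remaining arithmetic is linear in
$n$, but it is a larger polynomial in the other parameters than
in~\cite{ZT25}, so we claim no speedup for objects whose best responses are
cheap.

\begin{table}[t]
\caption{Number of best responses for SIB, in the worst case over the input.}
\label{table}
\centering\small
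\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
Range of $\kappa=R^2/\eps$ & Previous Work & This Paper\\
\hline\hline
$\kappa\le d$ & $O(R^2\log n/\eps^2)$~\cite{ZT25} & $\Theta(R^2/\eps)$\\
$d\le\kappa\le d^{5/3}/\log^{2/3}d$ & the same, or $\tilde O(d^2)$
  & $\Theta(R\sqrt{d/\eps})$\\
larger $\kappa$ & the same, or $\tilde O(d^2)$
  & $O(R\sqrt{d/\eps})$, \ $\Omega(d^{4/3}/\log^{1/3}d)$\\
\hline
\end{tabular}
\end{table}

\section{SIB as a Regularized Game}\label{sec:game}

The game of~\cite{ZT25} has payoff $\sum_i\ip{x-v_i}{y_i}$. The minimizing
player picks $x\in\conv\bigcup_i\Omega_i$ and $v_i\in\Omega_i$, and the
opponent picks vectors with $\sum_i\|y_i\|\le1$. In a \emph{round}, we submit
directions $u_1,\dots,u_n$ and receive arbitrary maximizers
$v_i\in\arg\max_{v\in\Omega_i}\ip{u_i}{v}$. After scaling the directions, one
best response implements a round. Conversely, two rounds implement a best
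response, the second supplying $x$. We therefore count rounds.

Write $h_P(u)=\max_{v\in P}\ip uv$ for a compact set $P$. Then
\begin{equation}\label{eq:dual}
\tfrac12\dist(x,\conv P)^2=\max_u\ \bigl(\ip ux-\tfrac12\|u\|^2-h_P(u)\bigr).
\end{equation}
We use this formula with $P$ the set of points that one object has returned so
far. We regularize it so that an answer that exposes an error in $h_P$ lowers
the maximum enough to pay for that error. The regularizer is based on the
inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh~\cite{TKE88}.

Fix an integer $K\ge4$, and put $\beta=400/K$ and $\zeta=K^{-3}$. Throughout
this section $P$ is a nonempty finite subset of the unit ball, $\|v\|\le1$, and
$P'=P\cup\{v\}$. For a point $p$ let $a_p=(-p,1)\in\bR^{d+1}$. The epigraph of
$h_P$ is
\[
C_P=\{z=(u,s):\ \ip{a_p}{z}\ge0\text{ for all }p\in P\}.
\]
For a positive definite matrix $M$ of order $d+1$, let
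$\psi(M)=\ln\det M-\tr M+d+1\le0$. For $z$ in the interior of $C_P$, define
\[
V_P(z)=\max\Bigl\{\psi(M):\ M\succ0,\ \
\beta\sqrt{a_p^\top Ma_p}\le\ip{a_p}{z}\text{ for all }p\in P\Bigr\}.
\]
In terms of $E=M^{1/2}$ the objective is concave, and the constraints
$\beta\|Ea_p\|\le\ip{a_p}z$ are jointly convex in $(z,E)$. Hence $V_P$ is
concave. Also $V_{P'}\le V_P\le0$.

\begin{lemma}\label{lem:cut}
Let $z_0$ and $z_1$ be interior points of $C_P$ and $C_{P'}$, respectively, and
suppose $\ip{a_v}{z_0}\le0$. Then
\[
V_P\Bigl(\frac{z_0+z_1}2\Bigr)\ge\frac{V_P(z_0)+V_{P'}(z_1)}2+\ln\frac98
-\frac{\|z_1-z_0\|^2}{4\beta^2}.
\]
\end{lemma}

\begin{proof}
Let $M_0,M_1$ attain $V_P(z_0),V_{P'}(z_1)$. Write $M_1=AA^\top$ and
$M_0=A\Lambda^2A^\top$ with $\Lambda$ positive diagonal. Put $w=(z_1-z_0)/2$,
\[
M'=\tfrac14A(I+\Lambda)^2A^\top,\qquad
M''=A\Lambda A^\top+\beta^{-2}ww^\top.
\]
For $p\in P$ let $c=A^\top a_p$ and $\sigma_j=\ip{a_p}{z_j}$. Then
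$\sigma_0\ge\beta\|\Lambda c\|$ and $\sigma_1\ge\beta\|c\|$. By the triangle
inequality $M'$ is feasible at the midpoint. So is $M''$, because
\[
\beta^2a_p^\top M''a_p\le\sigma_0\sigma_1+\tfrac14(\sigma_1-\sigma_0)^2
=\tfrac14(\sigma_0+\sigma_1)^2 .
\]
Since $\Lambda\preceq\frac14(I+\Lambda)^2\preceq\frac12(I+\Lambda^2)$, both
matrices have trace at most $\frac12\tr(M_0+M_1)+\|w\|^2/\beta^2$. It remains
to show that one of them has determinant at least $\frac98g$, where
$g=\sqrt{\det M_0\det M_1}=\det(A\Lambda A^\top)$.

If some $\Lambda_{jj}\ge2$, then
$\det M'/g=\prod_j(1+\Lambda_{jj})^2/(4\Lambda_{jj})\ge9/8$. Otherwise let
$c=A^\top a_v$. We have
$\ip{a_v}w\ge\frac12\ip{a_v}{z_1}\ge\frac12\beta\|c\|$, so Cauchy--Schwarz
gives
\[
\frac{\det M''}{g}=1+\frac{w^\top(A\Lambda A^\top)^{-1}w}{\beta^2}
\ge1+\frac{\ip{a_v}w^2}{\beta^2c^\top\Lambda c}\ge\frac98 .\qedhere
\]
\end{proof}

The function $V_P$ is unbounded near the boundary of $C_P$. To avoid losing a
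logarithm, we average it over vertical shifts. Call $K$ \emph{large} if
$K\ge8000(d+1)$ and \emph{small} otherwise. For large $K$ let
$J=\lceil2\log_2K\rceil$ and
\[
W_P(u,s)=\beta^2\sum_{j=1}^J2^{-j}V_P(u,s+2^{-j}\beta),\qquad
b=4(d+1)\beta^2,\qquad \eta=K^{-2}.
\]
For small $K$ let $W_P=0$, $b=0$ and $\eta=17/K$. In both cases $W_P$ is
concave and $-b\le W_P\le0$ on $C_P$. Indeed, $\|a_p\|^2\le2$, so
$M=2^{-2j-1}I$ is feasible in the $j$th term, and
$\sum_{j\ge1}2^{-j}(2j+1)\ln2=5\ln2<4$. The regularized payoff and its value
are
\[
\Phi_P(x,z)=\ip ux-\tfrac12\|u\|^2-s+W_P(z),\qquad
F_P(x)=\max_{z=(u,s)\in C_P}\Phi_P(x,z).
\]
By \eqref{eq:dual},
\begin{equation}\label{eq:bias}
\tfrac12\dist(x,\conv P)^2-b\le F_P(x)\le\tfrac12\dist(x,\conv P)^2 .
\end{equation}
The next lemma bounds the depth $\gamma$ of a new cut by the loss $G$ in
payoff that it causes.

\begin{lemma}\label{lem:gain}
Let $z_0=(u_0,s_0)\in C_P$ satisfy $\Phi_P(y,z_0)\ge F_P(y)-\zeta$, and let
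$z_1=(u_1,s_1)\in C_{P'}$. Put
\[
G=\Phi_P(y,z_0)-\Phi_{P'}(y,z_1)+2\zeta,\qquad \gamma=\ip{u_0}v-s_0 .
\]
Then $\|u_1-u_0\|^2\le4G$ and $\gamma\le KG/2+\eta$.
\end{lemma}

\begin{proof}
Let $\bar z=(z_0+z_1)/2$ and
$H=W_P(\bar z)-\frac12(W_P(z_0)+W_{P'}(z_1))$. By concavity and
$V_{P'}\le V_P$, every shift contributes a nonnegative amount to $H$. Expanding
$\Phi_P(y,\bar z)\le\Phi_P(y,z_0)+\zeta$ gives
\begin{equation}\label{eq:G}
G\ge\tfrac14\|u_1-u_0\|^2+2H,
\end{equation}
which proves the first claim. Comparing $z_0$ with the points
$(u_0,h_P(u_0))$ and $(u_1,h_P(u_1))$ of $C_P$ gives
\[
0\le s_0-h_P(u_0)\le b+\zeta,\qquad 0\le s_1-h_P(u_1)\le G+b .
\]
The function $h_P$ is $1$-Lipschitz, and $s_1\ge\ip{u_1}v$. Therefore
\begin{equation}\label{eq:move}
\max\{\gamma,\|z_1-z_0\|\}\le\|u_1-u_0\|+|s_1-s_0|\le4\sqrt G+G+b+\zeta .
\end{equation}
For small $K$ the second claim follows from $4\sqrt G\le KG/4+16/K$ and
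$K\ge4$.

Let $K$ be large, so that $\beta\le1/(20(d+1))$ and $b+\zeta\le\beta/4$. If
$\sqrt G\ge\beta/20$, then \eqref{eq:move} gives
$\gamma\le9\sqrt G+G\le200G/\beta=KG/2$. Otherwise it gives
$\gamma\le\beta/2$ and $\|z_1-z_0\|\le\beta/2$. We may assume
$\gamma>\eta\ge2^{-J}\beta$. Then some $j\in\{1,\dots,J\}$ satisfies
$\gamma/2<2^{-j}\beta\le\gamma$, and Lemma~\ref{lem:cut} applies to $z_0$ and
$z_1$ shifted up by $2^{-j}\beta$. Since $\ln\frac98-\frac1{16}>\frac1{20}$, we
get $H\ge\beta^22^{-j}/20\ge\beta\gamma/40$. Now \eqref{eq:G} gives
$\gamma\le20G/\beta\le KG/2$.
\end{proof}

\section{Algorithms}\label{sec:alg}

Each object chooses its direction by maximizing its own regularized payoff at
a predicted center. The center then takes a proximal step against the answers.
The prediction is Nesterov's acceleration in the optimistic form
of~\cite{WA18}. Keeping a separate accelerated estimate for each term of a
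maximum is an idea of Lan and Zhang~\cite{LZ23}, who assume that gradients of
the terms are available. Here a direction can be a poor substitute for a
gradient, and in every round this may happen for some object.
Lemma~\ref{lem:gain} lets each object pay for its own errors, so the center
never has to wait.

\begin{theorem}\label{thm:upper}
Suppose a best response takes $O(S)$ time. A deterministic algorithm, which is
given neither $D$ nor $r^*$, computes a $(1+\eps)$-approximate solution of the
SIB problem and a point of each object in that ball, using
\[
T=O\bigl(\min\{R^2/\eps,\ R\sqrt{d/\eps}\}\bigr)
\]
best responses. Its running time in the unit-cost RAM model is
$O(TS)+n(d+T)^{O(1)}$.
\end{theorem}

A \emph{candidate} is a center $\bar x$ together with points
$p_i\in\Omega_i$. Its \emph{value} is $\mu=\max_i\frac12\|\bar x-p_i\|^2$. The
least possible value is $\mu^*=\frac12(r^*)^2$.

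\paragraph{One phase.}
The input is an integer $K\ge4$ and a candidate $(\bar x_0,p_1,\dots,p_n)$ of
value $\mu\le1$ with all $\|p_i\|\le1$. The phase \emph{aborts} as soon as the
oracle returns a point outside the unit ball. Put $x_0=0$, $P_{i,0}=\{p_i\}$,
$A_t=K+t$ and $L=7K$. For $t=1,\dots,L$ do the following.
\begin{enumerate}
\item Put $y_t=(A_{t-1}\bar x_{t-1}+x_{t-1})/A_t$. For each $i$, find
$(u_{i,t},s_{i,t})\in C_{P_{i,t-1}}$ that maximizes
$\Phi_{P_{i,t-1}}(y_t,\cdot)$ to within $\zeta$.
\item Submit the directions $u_{i,t}$ and receive $v_{i,t}$. Put
$P_{i,t}=P_{i,t-1}\cup\{v_{i,t}\}$ and
\[
\ell_{i,t}(x)=\ip{u_{i,t}}{x-v_{i,t}}-\tfrac12\|u_{i,t}\|^2 .
\]
\item Find a probability vector $(\lambda_{i,t})_i$ such that, with
$\ell_t=\sum_i\lambda_{i,t}\ell_{i,t}$, the point
\[
x_t=x_{t-1}-\frac K4\sum_i\lambda_{i,t}u_{i,t}
\quad\text{satisfies}\quad
\max_i\ell_{i,t}(x_t)\le\ell_t(x_t)+K^{-2}.
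\]
Put $\bar x_t=(A_{t-1}\bar x_{t-1}+x_t)/A_t$.
\end{enumerate}
After the loop, define
\[
w_i=\frac1L\sum_t\lambda_{i,t},\qquad
\bar u_i=\frac1{Lw_i}\sum_t\lambda_{i,t}u_{i,t},\qquad
g=\sum_iw_i\bar u_i=-\frac{4x_L}{KL},
\]
with $\bar u_i=0$ if $w_i=0$. Make one more round with the directions
$u_i'=\bar u_i-g$. This round serves only as a test for aborting. Finally,
output $\bar x_L$ and points $p_i'\in\conv P_{i,L}$ that minimize
$\frac12\|\bar x_L-p_i'\|^2$ to within $K^{-2}$.

\begin{lemma}\label{lem:phase}
A phase uses at most $7K+1$ rounds and $n(d+K)^{O(1)}$ other operations. If it
does not abort, the value $\mu'$ of its output satisfies
\[
\mu'-\mu^*\le\tfrac18(\mu-\mu^*)+\omega(K),\qquad
\omega(K)=10^6\min\Bigl\{\frac1K,\frac{d+1}{K^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $i$ and $t$. Write $P=P_{i,t-1}$, $P'=P_{i,t}$, $z_0=(u_{i,t},s_{i,t})$ and
$q=x_t-x_{t-1}=A_t(\bar x_t-y_t)$. Let $z_1$ maximize
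$\Phi_{P'}(\bar x_t,\cdot)$, and take $G,\gamma$ from Lemma~\ref{lem:gain} with
$y=y_t$. Since the payoff is affine in $x$,
\begin{align*}
A_tF_{P'}(\bar x_t)
&=A_t\Phi_P(\bar x_t,z_0)+\ip{u_1-u_0}q-A_tG+2A_t\zeta,\\
A_t\Phi_P(\bar x_t,z_0)
&=A_{t-1}\Phi_P(\bar x_{t-1},z_0)+\Phi_P(x_t,z_0)
\le A_{t-1}F_P(\bar x_{t-1})+\ell_{i,t}(x_t)+\gamma .
\end{align*}
Lemma~\ref{lem:gain} gives $\gamma\le KG/2+\eta$ and
\[
\ip{u_1-u_0}q\le\frac K8\|u_1-u_0\|^2+\frac2K\|q\|^2
\le\frac{KG}2+\frac2K\|q\|^2 .
\]
As $G\ge0$ and $K\le A_t\le8K$, the terms in $G$ have a nonpositive sum. Using
Step~3, we obtain
\[
A_tF_{P'}(\bar x_t)\le A_{t-1}F_P(\bar x_{t-1})+\ell_t(x_t)+\frac2K\|q\|^2
+\eta+\frac{17}{K^2}.
\]
The gradient of $\ell_t$ is $-4q/K$, so
$\ell_t(x_t)+\frac2K\|q\|^2=\ell_t(0)-\frac2K(\|x_t\|^2-\|x_{t-1}\|^2)$.
Summing and using \eqref{eq:bias}, we get for every $i$ and every completed
iteration $t$
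\begin{equation}\label{eq:sum}
A_tF_{P_{i,t}}(\bar x_t)+\frac2K\|x_t\|^2
\le K\mu+\sum_{t'\le t}\ell_{t'}(0)+t\Bigl(\eta+\frac{17}{K^2}\Bigr).
\end{equation}

Next we bound the sum on the right. Let $h_i=h_{\Omega_i}$, so that
$\ell_{i,t}(0)=-h_i(u_{i,t})-\frac12\|u_{i,t}\|^2$. The answers in the last
round have norm at most $1$, hence $h_i(u_i')\le h_i(\bar u_i)+\|g\|$. Moreover
$\sum_iw_iu_i'=0$ and $\sum_iw_i\|u_i'\|^2\le\sum_iw_i\|\bar u_i\|^2$. For an
optimal center $x^*$, Jensen's inequality and \eqref{eq:dual} give
\begin{align*}
\frac1L\sum_t\ell_t(0)
&\le-\sum_iw_i\bigl(h_i(\bar u_i)+\tfrac12\|\bar u_i\|^2\bigr)\\
&\le\|g\|+\sum_iw_i\bigl(\ip{u_i'}{x^*}-h_i(u_i')-\tfrac12\|u_i'\|^2\bigr)
\le\|g\|+\mu^* .
\end{align*}
Insert this in \eqref{eq:sum} with $t=L$, and note that
$L\|g\|-\frac2K\|x_L\|^2=\frac1K(4\|x_L\|-2\|x_L\|^2)\le\frac2K$. Dividing by
$A_L=8K$ and applying \eqref{eq:bias} yields
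\[
\mu'-\mu^*\le\tfrac18(\mu-\mu^*)+b+\eta+19K^{-2}.
\]
For large $K$ the last three terms sum to $(640000(d+1)+20)/K^2$. For small $K$
they sum to at most $22/K\le176000(d+1)/K^2$. In both cases the sum is at most
$\omega(K)$.

It remains to implement the steps. We have $F_P\ge-1$ and
$\ell_t(0)\le\frac12$, so \eqref{eq:sum} gives $\|x_t\|=O(K)$. Also
$\|\bar x_0\|=O(1)$, and hence $\|y_t\|=O(K)$. Since
$\Phi_P(y,z)\le\|u\|(\|y\|+1)-\frac12\|u\|^2$, it follows that
$\|u_{i,t}\|=O(K)$.

Step~1 is an explicit convex program in $z$ and, for large $K$, in matrices
$E_1,\dots,E_J$. It has $O(KJ)$ second-order cone constraints. We may restrict
it to $\|z\|=O(K)$ and to $E_j$ with eigenvalues between $e^{-O(dJ)}$ and
$O(dJ)$, because the optimal matrices have $\psi(E_j^2)\ge-(d+1)(2j+1)$. The
restricted region contains a ball of radius $K^{-O(1)}$. The ellipsoid
method~\cite{GLS88} therefore finds a feasible $\zeta$-optimal point in
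$(d+K)^{O(1)}$ operations.

For Step~3, consider the concave quadratic
$\sum_i\lambda_i\ell_{i,t}(x_{t-1})-\frac K8\|\sum_i\lambda_iu_{i,t}\|^2$ on
the simplex. Its $i$th partial derivative is $\ell_{i,t}(x_t)$, so we need a
point whose Frank--Wolfe gap is at most $K^{-2}$. With curvature constant $C$,
the Frank--Wolfe method reaches gap $\xi$ in $O(1+C/\xi)$
iterations~\cite{Jag13}. Here $C=O(K^3)$, and an iteration costs $O(nd)$. The
same method finds each $p_i'$ in $O(K^2)$ iterations. None of these
computations calls the oracle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One round with arbitrary directions gives points $p_i\in\Omega_i$. Fix the
origin at this $p_1$. Put $\bar x=0$, $\Delta=\max_i\|p_i\|\in[r^*,D]$ and
$\delta=\Delta^2/2$. We maintain a candidate of value $\mu\le\mu^*+\delta$
whose points have norm at most $\Delta$. Since $\Delta$ will never decrease and
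$\delta$ will never increase, this implies $\mu\le\Delta^2$.

While $\delta>\eps\mu/2$, choose the least $K\ge4$ with
$\Delta^2\omega(K)\le\delta/4$, and run a phase with all lengths divided by
$\Delta$. If it aborts, double $\Delta$ and keep the old candidate. Otherwise
adopt its output and halve $\delta$. Lemma~\ref{lem:phase} preserves the
invariant. On termination $\mu\le\mu^*/(1-\eps/2)\le(1+\eps)\mu^*$, so the ball
with center $\bar x$ and radius $\sqrt{2\mu}$ is as required.

A phase can abort only if $\Delta<D$, so $\Delta\le2D$ throughout. A phase
starts only if $\delta>\eps(r^*)^2/4$. At the start of each phase the ratio
$\chi=\Delta^2/\delta$ therefore lies in $[2,16R^2/\eps]$, and it at least
doubles from one phase to the next. The phase has
$K=O(\min\{\chi,\sqrt{d\chi}\})$. Summing the geometric series proves the
theorem.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
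Let $d\ge2$, $R\ge4$, $0<\eps\le1$ and $n\ge\min\{d,R^2/\eps\}^3$. Consider a
randomized algorithm that accesses the objects only through best responses.
Suppose that, for all inputs of $n$ objects in $\bR^d$ with $D/r^*\le R$ and
all valid oracles, it finds a $(1+\eps)$-approximate solution with probability
at least $2/3$. Then in the worst case it uses
\[
\Omega\Bigl(\min\Bigl\{\frac{R^2}\eps,\ R\sqrt{\frac d\eps},\
\frac{d^{4/3}}{\log^{1/3}d}\Bigr\}\Bigr)
\]
best responses.
\end{theorem}

The hard instance is a chain of $N$ locks. Opening a lock takes $\Omega(m)$
rounds, and work on it cannot begin until the previous lock has released a
secret. All locks use the same $m$ coordinates, which is why the total can
exceed the dimension. Chains of hidden directions go back to
Nemirovski~\cite{Nem94}, and concealing information behind a ball is related to
the wall function of Bubeck et al.~\cite{BJLLS19}. In our setting, points of
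that ball could be used in a convex combination to bypass the lock. We prevent
this with an extra object, the guard, and we keep the guard from revealing the
secret by placing the lock among many decoys. Notation from
Sections~\ref{sec:game} and~\ref{sec:alg} is not carried over.

\paragraph{The objects.}
Let $m$ be a sufficiently large multiple of $8$, let $N$ be an integer with
$1\le N\le\frac1{300}(m/\ln m)^{1/3}$, and put
\[
\rho=3\sqrt{\ln m},\qquad \tau=\frac1{100N\rho}.
\]
Choose a prime $q$ between $m^{1/3}(\ln m)^{1/6}$ and twice that number. As
in~\cite{DeV07}, map each polynomial of degree at most $5$ over $\mathbb F_q$
to the normalized indicator vector of its graph. This gives $q^6\ge m^2$ unit
vectors in $\bR^{q^2}$, which we call \emph{words}. Distinct words have inner
product in $[0,\theta]$, where $\theta=5/q\le1/(20N\rho)$. The \emph{best word}
of a vector is the word that has the largest inner product with it. Ties are
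broken in a fixed order.

Points are written $(x_1,\dots,x_{N+1},y_1,\dots,y_N,w)$ with
$x_j,y_j\in\bR^{q^2}$ and $w\in\bR^m$. The dimension is $(2N+1)q^2+m\le2m$. A
\emph{configuration} is a point in which all $x_j$ and $y_j$ are words.

Independently choose uniformly random words $a_1,\dots,a_{N+1},e_1,\dots,e_N$
and, for each $j\le N$, a uniformly random orthonormal basis
$b_j=(b_{j,1},\dots,b_{j,m})$ of $\bR^m$. The \emph{keys} of index $j$ are
$k_{j,l}=(\sqrt m/\rho)\,b_{j,l}$. The unit vector $c_j=m^{-1/2}\sum_lb_{j,l}$
satisfies $\ip{c_j}{k_{j,l}}=1/\rho$ for every $l$. For a word $e$, call a
configuration \emph{$(j,e)$-plain} if either $w=0$, or $y_j=e$ and
$\|w\|\le1$.

Each object is the convex hull of the configurations listed for it. Here
$1\le j\le N$.
\begin{itemize}
\item The \emph{start}: those with $x_1=a_1$ and $w=0$.
\item \emph{Guard $j$}: those with $w=0$ in which $y_j=e_j$ implies $x_j=a_j$.
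\item \emph{Gate $(j,e)$} for each word $e\ne e_j$, also called a \emph{decoy}:
all $(j,e)$-plain ones.
\item \emph{Gate $(j,e_j)$}, also called \emph{lock $j$}:
\begin{enumerate}
\item[(i)] the $(j,e_j)$-plain ones with $x_j\ne a_j$;
\item[(ii)] those with $x_j=a_j$, $y_j=e_j$ and $w$ a key of index $j$;
\item[(iii)] those with $x_j=a_j$, $y_j=e_j$, $x_{j+1}=a_{j+1}$ and $w=0$.
\end{enumerate}
\end{itemize}
The algorithm addresses a gate by its label $(j,e)$ and is not told which gates
are locks. There are $1+N+Nq^6\le m^3$ objects. All of them contain the point
$(a_1,\dots,a_{N+1},e_1,\dots,e_N,0)$, and all lie within distance
$2\sqrt m/\rho$ of the origin.

\begin{lemma}\label{lem:chain}
If a point is within distance $\tau$ of every object, then the best word of its
component $x_{N+1}$ is $a_{N+1}$.
\end{lemma}

\begin{proof}
Consider the linear functions $\chi_j=\ip{a_j}{x_j}$,
$\alpha_j=\ip{e_j}{y_j}$ and
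\[
L_j=\chi_j-\chi_{j+1}-\rho\ip{c_j}w-\rho(\alpha_j-\chi_j).
\]
On guard $j$ we have $\alpha_j-\chi_j\le\theta$. On lock $j$ we have
$L_j\le2\rho\theta$. Indeed, type (i) has $\chi_j\le\theta$, $\chi_{j+1}\ge0$
and $\ip{c_j}w+\alpha_j\ge0$; type (ii) has $L_j=-\chi_{j+1}\le0$; and type
(iii) has $L_j=0$.

The gradients of $\alpha_j-\chi_j$ and $L_j$ have norm at most $2$ and $5\rho$,
respectively. At the given point, the start forces $\|w\|\le\tau$ and
$\chi_1\ge1-\tau$. Hence
\[
\chi_j-\chi_{j+1}\le(2\rho\theta+5\rho\tau)+\rho\tau+\rho(\theta+2\tau)
=3\rho\theta+8\rho\tau .
\]
Summing gives $\chi_{N+1}\ge1-0.01-0.15-0.08>3/4$. For any word
$e\ne a_{N+1}$, the function $\ip{a_{N+1}+e}{x_{N+1}}$ is at most $1+\theta$ on
all configurations. At the given point it is thus at most
$1+\theta+2\tau<3/2$, and so $\ip e{x_{N+1}}<3/4$.
\end{proof}

\paragraph{The oracle.}
Write $g$ for the $w$-component of a query. The \emph{default answer} of a
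guard consists of the best word in each component and $w=0$. The default answer
of gate $(j,e)$ is a maximizer among the $(j,e)$-plain configurations. It is
chosen by a fixed rule that uses the best word for $x_j$. Default answers do
not depend on the random choices. A decoy always gives its default answer, and
a guard does so whenever that answer is one of its configurations.

The \emph{closed answer} of lock $j$ is a maximizer among its configurations of
types (i) and (ii). We take the default answer if it is such a maximizer.
Otherwise we follow a fixed rule that, for type (ii), considers only the
\emph{best key}, namely the first maximizer of $\ip g{k_{j,l}}$. Thus the
closed answer is determined by the query, $a_j$, $e_j$ and the best key. The
lock returns it unless a configuration of type (iii) is strictly better. In all
remaining cases the oracle picks a maximizer by a fixed rule. It has three
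properties.
\begin{enumerate}
\item[(A)] Guard $j$ gives the default answer unless the best word of the
query's $y_j$-component is $e_j$.
\item[(B)] Lock $j$ gives the default answer unless the best word of the
query's $x_j$-component is $a_j$, or $\ip g{k_{j,l}}>\|g\|$ for some $l$.
\item[(C)] Lock $j$ gives the closed answer unless $\ip g{k_{j,l}}<0$ for all
$l$.
\end{enumerate}
Property (A) is immediate. Outside the exceptions in (B), the default answer
has type (i). It is optimal because types (i) and (iii) are plain, and type
(ii) becomes plain without losing value when the key is replaced by a unit
vector in the direction of $g$. For (C), replacing $w=0$ by the best key turns
type (iii) into type (ii) without losing value.

\begin{lemma}\label{lem:hide}
An algorithm that uses at most $Nm/8$ rounds outputs a point within distance
$\tau$ of every object with probability $o(1)$ as $m\to\infty$, uniformly in
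$N$.
\end{lemma}

\begin{proof}
By fixing its random bits we may assume that the algorithm is deterministic.
Divide the rounds into $N$ stages of length $m/8$, and consider a simulated
run. In stage $j$, guards and locks of index greater than $j$ give default
answers, lock $j$ gives closed answers, and all other objects use the true
oracle. Up to the end of stage $j$, this run depends only on $a_i,e_i,b_i$ with
$i\le j$. The true run coincides with it unless, for some $j$, the simulated
run meets an exception to (A) or (B) before stage $j$, or an exception to (C)
during stage $j$.

Before stage $j$ the simulated queries are independent of $(a_j,e_j,b_j)$. In a
given round, the exception in (A) therefore has probability $q^{-6}$.
Conditioning also on $e_j$, the first exception in (B) has probability
$q^{-6}$. The second has probability at most $me^{-\rho^2/2}=m^{-7/2}$, by the
standard bound for spherical caps. There are at most $N^2m\le m^{5/3}$ pairs of
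an index and a round, so the total probability is $O(m^{-1/3})$.

For (C) we use sample compression~\cite{LW86}. Fix $j$ and a round of stage
$j$, and condition on all random choices except $b_j$. For
$I\subseteq\{1,\dots,m\}$, let $g_I$ be the $w$-component of the query to lock
$j$ in this round, if the simulation offers only the keys $k_{j,l}$ with
$l\in I$. The query in the original simulation has $g=g_I$ for some $I$ with
$|I|\le m/8$: take the indices of the best keys in the earlier rounds of the
stage. For fixed $I$, the vector $g_I$ depends only on $(b_{j,l})_{l\in I}$.
Flipping the signs of any other basis vectors preserves the distribution of
$b_j$. So the probability that $\ip{g_I}{k_{j,l}}<0$ for all $l\notin I$ is at
most $2^{-7m/8}$. There are at most $2^{0.55m}$ such sets $I$. A union bound
over these sets and all rounds gives probability at most $m^22^{-0.3m}$.

Finally, the simulated output is independent of $a_{N+1}$. The best word of its
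$x_{N+1}$-component equals $a_{N+1}$ with probability $q^{-6}$.
Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\nu=R^2/(1600^2\eps)$, and let $m$ be the largest multiple of $8$ not
exceeding $\min\{(d-1)/2,\nu\}$. If $m$ is below an absolute constant, the
claimed bound is $O(1)$. It holds because without a query no algorithm can
distinguish two distant translates of an instance. Otherwise let
\[
N=\Bigl\lfloor\min\Bigl\{\sqrt{\nu/m},\
\tfrac1{300}(m/\ln m)^{1/3}\Bigr\}\Bigr\rfloor\ge1 .
\]
Take the objects above. Bring their number up to $n$ with copies of the convex
hull of all configurations with $w=0$, whose answers carry no information.
Scale everything by $\sigma=2\sqrt\eps/\tau$. Append a height coordinate, equal
to $-1$ for the start and $+1$ for the other objects, and pad with zeros to
dimension $d$.

The original objects have a common point, so $r^*=1$. Moreover
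\[
D\le2+4\sigma\sqrt m/\rho=2+800N\sqrt{m\eps}\le2+R/2\le R .
\]
The center of a $(1+\eps)$-approximate solution has height in $[-\eps,\eps]$.
Its squared horizontal distance to each object is therefore at most
$(1+\eps)^2-(1-\eps)^2=4\eps$. Undoing the scaling gives a point within
distance $\tau$ of every original object. By Lemma~\ref{lem:hide}, the
algorithm needs more than $Nm/8$ rounds, and hence more than $Nm/16$ best
responses. If $\nu\le(d-1)/2$, this is $\Omega(R^2/\eps)$. Otherwise
$m=\Theta(d)$, and it is
$\Omega(\min\{R\sqrt{d/\eps},\,d^{4/3}/\log^{1/3}d\})$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a constant factor for
$R^2/\eps\le d^{5/3}/\log^{2/3}d$. Beyond that range we do not know the answer.
When $R/\eps$ is a large power of $d$, the number of best responses lies
between $d^{4/3}$ and $d^2$, up to logarithmic factors.

\end{document}
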